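# Memoryless Neural Control of a Benchmark Hyperbolic PDE with Unknown Recirculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping controllers for the transport PDE $u_t=u_x+\beta(x)u(0,t)$ with unknown $\beta$ learn the plant online. The neural-operator designs of Lamarque, Bhan, Shi, and Krstic move the kernel computation offline, but they still integrate one or two function-valued controller states, and they guarantee regulation without a rate. We ask how much of this online part can be removed.

We show that all of it can. Suppose $\beta$ is constant in time, with known bounds $B$ on its magnitude and $K$ on its Lipschitz constant. Then one static, time-invariant feedback globally exponentially stabilizes every such plant, at any prescribed rate. The feedback is a ReLU network with one hidden layer and no biases, fed by finitely many cell averages of the current state. Its overshoot is at most $e^{40B+7}$, and no controller avoids overshoot exponential in $B$. For $B\ge4$ the hidden layer cannot be removed: every finite-order linear time-invariant controller has unbounded overshoot over the class. The result is an existence theorem, with no bound on the size of the network.

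## 1 Introduction

Lamarque, Bhan, Shi, and Krstic [1] control a transport PDE with unknown recirculation by combining two kinds of learning. A neural operator learns the map from coefficient to kernel offline, and an estimator learns the coefficient online. They compare their two designs by dynamic order. The Lyapunov design integrates one function of $x$. The passive-identifier design integrates two and needs fewer assumptions. Both stability theorems assume that the estimate stays Lipschitz along the solution.

In this paper we determine the least dynamic order for this benchmark, for coefficients in the class on which the neural operator is trained. It is **zero**, however unstable the plants are. No estimator, observer, or clock is needed.

This may seem impossible, because every profile $u(\cdot,0)$ is a legitimate initial state of every plant, and so reveals nothing about $\beta$. However, the controller shapes the later profiles. Ours adds to the input a small, rapidly oscillating function of the state. As the state moves, ripples enter the domain, and their slopes record the velocity of the state. The same static map reads the ripples back and uses them in place of $\beta$.

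**Stabilization under large parametric uncertainty.** Backstepping for this plant was introduced in [2] and made adaptive in [3,4], with function-valued controller states. Other approaches use other kinds of memory. Switching controllers for infinite-dimensional plants integrate a scalar search variable [5]. The design [6] replaces the update law for a scalar ODE by stored past states and inputs. Periodic controllers use a clock [7]. For continuous, memoryless, time-invariant feedback, the closest work we know is by Ho-Mock-Qai, with Dayawansa [8]. It gives simultaneous stability, without attractivity, for countable families of ODEs, and asymptotic stability for certain planar pairs. Here the family is infinite-dimensional, and stability is global, exponential, and uniform.

**Neural approximation of PDE controllers.** For a known coefficient, [9] approximates the kernel, and also the whole feedback law, the latter with semiglobal practical stability. Gain-only approximation is developed in [10]. The architecture of [1] is extended to reaction-diffusion plants in [11] and to nonlinear Volterra plants in [12]. These adaptive extensions retain an online estimator. For the linear benchmark, we show that a fixed state-to-input network suffices even when the coefficient is unknown.

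**Contributions.** Theorem 2 gives, for time-invariant coefficients with known bounds $(B,K)$, a one-hidden-layer network that achieves any prescribed decay rate. The estimate is linear in the initial state, its overshoot constant depends only on $B$, and nothing is assumed about the solutions. Corollary 1 adds input-to-state stability. Section 7 limits further improvement:

- For $B\ge4$, a static Lipschitz feedback with these properties cannot be differentiable at the origin. Adding dynamics that are differentiable at rest does not help.
- The overshoot must be exponential in $B$.
- For $B>2$, no single network serves all $K$.

We do not bound the size or sensitivity of the network, and we do not claim that training would find it.

Several ideas are borrowed. Analysis through the true, unknown kernel follows [4,1]. Signaling through the plant goes back to [13], and encoding a flow in a scalar signal by small oscillations is in the spirit of the Bebutov–Kakutani theorem [14]. Theorem 3 adapts the classical gain-margin argument [15].

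**Paper outline.** Section 2 recalls exact backstepping, and Section 3 gives a priori estimates. Section 4 shows what the recent motion of the state reveals about the exact feedback. Section 5 presents the design and the main theorem, which is proved in Section 6. Section 7 contains the lower bounds.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and
$$a*b(x)=\int_0^xa(x-z)b(z)\,dz,\qquad |u|_*=\max_{0\le x\le1}\Big|\int_0^xu(z)\,dz\Big|.$$
Closed balls of $L^2$ are compact in the norm $|\cdot|_*$, which metrizes weak convergence on them. A functional is *homogeneous* if $F(cu)=cF(u)$ for $c\ge0$. Along a solution we abbreviate $N(u(\cdot,t))$ to $N(t)$, and likewise for other functionals.

| Object | Symbol |
|---|---|
| exact feedback for the coefficient $\beta$ | $L_\beta$ |
| designed memoryless feedback | $F$ |
| network approximating $F$ | $\mathcal N$ |

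## 2 Exact Backstepping for a Hyperbolic PDE with Recirculation

The plant is
$$u_t(x,t)=u_x(x,t)+\beta(x)y(t),\qquad y(t)=u(0,t),\qquad u(1,t)=U(t),\tag{1}$$
with $u(\cdot,0)=u_0\in L^2(0,1)$. For given $B>0$ and $K\ge0$, the coefficient belongs to
$$H=\{\beta\in C[0,1]:\ \|\beta\|_\infty\le B,\ \beta\text{ is }K\text{-Lipschitz}\}.$$

Solutions lie in $C(\mathbb R^+;L^2)$ and are defined along characteristics. For $t\le t'\le t+1-x$,
$$u(x,t')=u(x+t'-t,t)+\int_t^{t'}\beta(x+t'-s)y(s)\,ds.\tag{2}$$
For Lipschitz $g$ they satisfy
$$\frac d{dt}\langle g,u\rangle=g(1)U-g(0)y-\langle g',u\rangle+\langle g,\beta\rangle y.\tag{3}$$
For $t\le T$ we have the standard estimate $\|u(t)\|\le C_{T,B}(\|u_0\|+\|U\|_{L^2(0,t)})$. By contraction and Grönwall's lemma, a globally Lipschitz feedback therefore gives a unique global solution. On bounded time intervals, this solution depends in a Lipschitz way on additive perturbations.

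Let $k$ solve $k=-\beta+\beta*k$. Then $|k(x)|\le Be^{Bx}$, and $k$ has Lipschitz constant at most $K+(B+K)Be^B$. The transformation $\alpha=u-k*u$ has inverse $u=\alpha-\beta*\alpha$ and gives $\alpha_t=\alpha_x$, $\alpha(0,t)=y(t)$ [1,2]. Hence $\alpha(x,t)=y(t+x)$ and, for every input,
$$u(\cdot,t)=y(t+\cdot)-\beta*y(t+\cdot),\tag{4}$$
$$y(t+1)=U(t)-L_\beta u(t),\qquad L_\beta u:=k*u(1).\tag{5}$$
The exact feedback $U=L_\beta u$ brings the state to zero at time 1. Our task is to approximate the number $L_\beta u(t)$ without knowing $\beta$.

## 3 Properties of Solutions under Linearly Bounded Inputs

Let $g_j(x)=2^{-j}\sin(j\pi x)$ for $j\ge1$, and define
$$\varphi(u)=(\langle g_j,u\rangle)_{j\ge1},\qquad N(u)=\|\varphi(u)\|_{\ell^2},\qquad \xi(u)=\frac{\varphi(u)}{N(u)}\quad(u\ne0).$$
Then $N$ is a norm, $N(u)\le\|u\|_{L^1}$, and $\xi(u)$ determines $u$ up to a positive factor. We also use
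$$\bar L(u)=\sup_{b\in H}|L_bu|,\qquad \Lambda(u)=6B\int_0^1e^{2B(1-x)}u\,dx,\qquad E(u)=\int_0^1e^{2B(1-x)}|u|\,dx.$$
The kernel bounds and integration by parts give
$$\bar L\le BE,\qquad \bar L+|\Lambda|+N\le(7B+1)E,\qquad \bar L+|\Lambda|+N\le C_{B,K}|u|_*.\tag{6}$$

For $\eta\in[0,1]$, call a solution on $[0,T]$, $T\le4$, *$\eta$-admissible* if $\beta\in H$, $\|u_0\|\le1$, and $U$ is continuous with
$$|U|\le\bar L(u)+|\Lambda(u)|+N(u)+\eta.$$
Throughout, $M=e^{40B+7}$.

**Lemma 1** *[A priori bounds.]* For an $\eta$-admissible solution and $t\le T$, each of $\|u(t)\|$, $|U(t)|$, $|y(t+1)|$, and $\|y\|_{L^2(0,1)}$ is at most $M$.

**Proof.** Integrating $|u|_t\le|u|_x+B|y|$ against $e^{2B(1-x)}$ gives
$$\dot E\le|U|+2BE-e^{2B}|y|+\tfrac12(e^{2B}-1)|y|\le|U|+2BE-|y|.$$
In integrated form this holds for all solutions, by density. By (6), $Z=1+E+\int_0^t|y|$ satisfies $\dot Z\le(9B+1)Z$, and $Z(0)\le2e^{2B}$. So $Z\le\bar Z:=2e^{38B+4}$.

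It follows that $|U|\le(7B+1)\bar Z$ and, by (5), $|y(t+1)|\le(8B+1)\bar Z$. Along characteristics,
$$\|u(t)\|\le1+\sup|U|+B\int_0^t|y|\le(8B+2)\bar Z\le M.$$
Finally, $\|y\|_{L^2(0,1)}=\|u_0-k*u_0\|\le e^B$. ∎

**Lemma 2** *[Weakly small states.]* For each $\epsilon>0$ there is $\nu\in(0,1)$ with the following property. If a $\nu$-admissible solution on $[0,4]$ has $N(t_0)\le\nu$, then $|y(t+1)|\le\epsilon$ for $t\in[t_0,4]$.

**Proof.** Let $Y(t)=\max_{t_0\le s\le t+1}|\int_{t_0}^sy|$. Integration commutes with convolution, so (4) and its inverse give
$$|u(t)|_*\le2(1+B)Y(t),\qquad Y(t_0)\le e^B|u(t_0)|_*.$$
By (5) and (6), $|y(t+1)|\le CY(t)+\nu$. Also $Y(t)\le Y(t_0)+\int_{t_0}^t|y(s+1)|ds$. Grönwall's lemma yields $|y(t+1)|\le C'(|u(t_0)|_*+\nu)$, where $C'$ depends only on $B,K$. On the ball $\|u\|\le M$, $N(u)\to0$ implies weak convergence to zero, hence $|u|_*\to0$. So a small $\nu$ works. ∎

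**Lemma 3** *[The positive cone.]* If $u=\alpha-\beta*\alpha$ with $\alpha\ge0$ and $\beta\in H$, then $\Lambda(u)\ge2\bar L(u)$.

**Proof.** Fubini's theorem gives $E(\beta*\alpha)\le\frac12E(\alpha)$. Hence $E(u)\le\frac32E(\alpha)$, and $\Lambda(u)\ge3BE(\alpha)\ge2BE(u)\ge2\bar L(u)$. ∎

## 4 Approximation of the Backstepping Feedback without the Coefficient

Fix a desired contraction factor $\delta\in(0,1)$. Put $\epsilon=\delta/(1+B)$, take $\nu$ from Lemma 2, and set
$$\kappa=1-\tfrac12e^{-2B},\qquad r=\frac{(1-\kappa)\epsilon}{12M},\qquad c=r\nu.\tag{7}$$
Choose $\tau>0$, with $1/(4\tau)$ an integer, so small that
$$\kappa^{1/(4\tau)}M\le\epsilon/2,\qquad(1-e^{-2B})(M/c)^\tau\le\kappa.\tag{8}$$

Let $J=[-\frac14,0]$. A *record* is a pair $\sigma=(\beta,y)$, with $\beta\in H$, $y\in L^\infty(-\frac14,1)$, and $|y|\le M$, for which the states $u(s)$ defined by (4) satisfy $N(s)\ge\nu$ on $J$. Let $\Sigma$ be the set of records, with uniform convergence in $\beta$ and weak-* convergence in $y$. Let $\Sigma_+$ be the subset where $y\ge c$ almost everywhere.

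Along a record, (3) reads
$$\dot\varphi_j=-\langle g_j',u\rangle+\langle g_j,\beta\rangle y.\tag{9}$$
Thus $\varphi$, $N$, and $\xi$ are Lipschitz on $J$, uniformly over $\Sigma$. If records converge, each $u(s)$ converges weakly, so these three functions converge uniformly. In particular, $\Sigma$ and $\Sigma_+$ are compact and metrizable.

A *feature* is one of the even functionals $\xi_j\xi_l$ or $(\xi_j\xi_l)^2$. Fix a countable subset of $C_c^1(-\frac14,0)$ that is dense in $L^1(J)$. Enumerate as $(f_i,\omega_i)$ all pairs of a feature and a function in this subset, and define
$$v_i(s)=\frac{N(s)}{N(0)}\dot f_i(s),\qquad O_i(\sigma)=\int_J\omega_iv_i\,ds,\qquad \mathbf O^n(\sigma)=\big(\xi_i(0),O_i(\sigma)\big)_{i\le n}\in\mathbb R^{2n}.$$
These are the quantities that the controller will be able to read. We want to bound
$$\ell(\sigma)=\frac{L_\beta u(0)}{N(0)},\qquad\text{with the allowance}\qquad\ell^+(\sigma)=\ell(\sigma)+\frac{\kappa}{\tau N(0)}\int_{1-\tau}^1y.$$
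All these functions are continuous on $\Sigma$. Indeed, along convergent records $f_i$ converges uniformly with bounded derivative, so $\dot f_i$ converges weak-*. Also, $L_\beta u(0)=-\beta*y(1)$.

The readings are insensitive to scale, so they cannot detect the growth rate of a state of fixed shape. The next lemma shows that, against a positive record, this is the only ambiguity, and it bounds its effect.

**Lemma 4** *[Indistinguishable records.]* If $\sigma_1\in\Sigma$, $\sigma_2\in\Sigma_+$, and $\mathbf O^n(\sigma_1)=\mathbf O^n(\sigma_2)$ for all $n$, then $\ell(\sigma_1)\le\ell^+(\sigma_2)$.

**Proof.** Subscripts 1 and 2 refer to the two records.

*Part A: The shapes agree.* Fix $j,l$. Let $q_i(s)$ be the value of $\xi_j\xi_l$ along $\sigma_i$, and let $n_i=N_i/N_i(0)>0$. By density of the weights,
$$n_1\dot q_1=n_2\dot q_2,\qquad n_1q_1\dot q_1=n_2q_2\dot q_2\qquad\text{a.e. on }J.$$
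Hence $(q_1-q_2)\dot q_1=(q_1-q_2)\dot q_2=0$, so $(q_1-q_2)^2$ is constant. It vanishes at $s=0$. As $j,l$ are arbitrary, $\xi(u_1(s))=\pm\xi(u_2(s))$. The sign is $+$ at $s=0$, and so on all of $J$ by continuity. Therefore $u_1=\rho u_2$, where $\rho=N_1/N_2$ is positive and Lipschitz.

*Part B: Different coefficients force a real mode.* By (4), the mean of $u_i(\cdot,s)$ over $[0,x]$ tends to $y_i(s)$ as $x\to0$, for almost every $s$. So $y_1=\rho y_2$ on $J$. Substitution in (9) gives
$$\dot\rho(s)\,u_2(\cdot,s)=\rho(s)y_2(s)(\beta_1-\beta_2)\qquad\text{a.e. on }J.\tag{10}$$
If $\beta_1=\beta_2$, then $\ell(\sigma_1)=\ell(\sigma_2)\le\ell^+(\sigma_2)$ and we are done.

Otherwise $\dot\rho\ne0$ almost everywhere, since $y_2\ge c$. Taking the same means in (10) gives $\dot\rho/\rho=\mu:=\beta_1(0)-\beta_2(0)$. Thus $\mu\neq0$ and
$$u_i(x,s)=y_i(s)\phi(x),\qquad\phi=(\beta_1-\beta_2)/\mu,\qquad\phi(0)=1.$$
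In particular, $y_i=N_i/N(\phi)$ is positive and Lipschitz on $J$. Now (9) gives $(\dot y_i/y_i)\phi=\phi'+\beta_i$. So $\dot y_i/y_i$ is a constant $\lambda_i$, and $\lambda_1=\lambda_2+\mu$.

*Part C: Size of the ambiguity.* Solving the ODE for $\phi$ gives $\phi=e^{\lambda_i\cdot}-\beta_i*e^{\lambda_i\cdot}$. Consequently $L_{\beta_i}\phi=\phi(1)-e^{\lambda_i}$, and (4) gives $y_2(x)=y_2(0)e^{\lambda_2x}$ on $[0,1]$. Since $\mu\ge-2B$,
$$\ell(\sigma_1)-\ell(\sigma_2)=(1-e^\mu)\frac{y_2(1)}{N_2(0)}\le(1-e^{-2B})\frac{y_2(1)}{N_2(0)}.$$
The bounds $c\le y_2\le M$ imply $e^{\lambda_2}\le M/c$. Hence $y_2(1)\le(M/c)^\tau y_2(x)$ on $[1-\tau,1]$, and (8) completes the proof. ∎

**Lemma 5** *[Finitely many readings suffice.]* There exist $n$ and $G:\mathbb R^{2n}\to\mathbb R$, $n$-Lipschitz in the maximum norm, such that
$$G\circ\mathbf O^n\ge\ell\ \text{ on }\Sigma,\qquad G\circ\mathbf O^n\le\ell^++r\ \text{ on }\Sigma_+.$$

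**Proof.** Use the envelope of McShane [16],
$$G_n(z)=\max_{\sigma\in\Sigma}\big[\ell(\sigma)-n|z-\mathbf O^n(\sigma)|_\infty\big].$$
It is $n$-Lipschitz and satisfies the first inequality. If the second failed for every $n$, there would be $\sigma_n\in\Sigma$ and $\sigma_n'\in\Sigma_+$ with
$$\ell(\sigma_n)-n|\mathbf O^n(\sigma_n)-\mathbf O^n(\sigma_n')|_\infty>\ell^+(\sigma_n')+r.$$
Since $\ell$ and $\ell^+$ are bounded, the distance here is $O(1/n)$. A subsequential limit $(\sigma,\sigma')$ then has identical readings and satisfies $\ell(\sigma)\ge\ell^+(\sigma')+r$. This contradicts Lemma 4. ∎

## 5 Memoryless Neural Design

Fix $n$ and $G$ from Lemma 5. Let $V$ bound $\|v_i\|_\infty$ for all records and all $i\le n$.

We need a ripple whose slopes reveal a velocity together with its sign. Choose a smooth 1-periodic function $p$ with $|p|\le1$ and
$$c_p:=\int_0^1p'\ln|p'|\,dz\ne0.$$
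A slightly mollified sawtooth with slopes $2$ and $-1$ will do, since the sawtooth has $c_p=\frac23\ln2$. Because $p'$ has zero mean, $\int_0^1vp'\ln|vp'|\,dz=c_pv$ for every real $v$. Approximate $z\ln|z|/c_p$ on $|z|\le V\|p'\|_\infty$ by a compactly supported Lipschitz function $\chi$ with $\chi(0)=0$. We do this so accurately that
$$\Psi(v):=\int_0^1\chi(vp'(z))\,dz\quad\text{satisfies}\quad\|\omega_i\|_{L^1}|\Psi(v)-v|\le\frac r{2n}\qquad(|v|\le V,\ i\le n).\tag{11}$$

The last parameter is $\theta\in(0,\frac12]$, fixed in Lemma 7. It determines the scales
$$a_i=\theta^{2i},\qquad\Omega_i=\theta^{-4i-3},\qquad h_i=\theta^{4i+4},\qquad\eta=\theta^{2n+2},$$
and is taken small enough that
$$\sum_{i\le n}a_i+\eta/\nu\le r.\tag{12}$$

The ripples are written by
$$W(u)=N(u)\sum_{i\le n}a_i\,p\big(\Omega_if_i(u)\big).$$
They are read by
$$R_i(u)=\int_J\omega_i(s)\,\chi\!\left(\frac{D_iu(1+s)}{N(u)}\right)ds,\qquad D_iu(x)=\frac1{a_i\Omega_ih_i^2}\int_0^{h_i}\big[u(x-z)-u(x-z-h_i)\big]dz.$$
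Let $\mathbf R(u)=(\xi_i(u),R_i(u))_{i\le n}$, and let $S(u)$ be the number $N(u)G(\mathbf R(u))$ clipped to $[-\bar L(u),\bar L(u)]$. The designed feedback is
$$F=F_0+W,\qquad F_0(u)=\max\{S(u),\,S(-u)-\Lambda(u)\}+3rN(u),\qquad F(0)=0.\tag{13}$$

The term $3rN$ makes the outlet positive, which supplies the excitation used in Lemma 4. The maximum makes $F+\Lambda/2$ even, which permits a single hidden layer. By (12) and $4r\le1$,
$$|F|\le\bar L+|\Lambda|+N.\tag{14}$$

We implement $F$ by a network
$$\mathcal N(u)=\sum_{q=1}^Qc_q\max\{0,\langle w_q,u\rangle\},\tag{15}$$
where the $w_q$ are step functions on a uniform grid of $m$ cells. Its only inputs are the $m$ cell averages of $u$. We use the following classical fact, which is equivalent by the Hahn–Banach theorem to injectivity of the cosine transform on even measures.

**Theorem 1** *[Approximation of even functions; see [17, Sec. 3.5].]* For $m\ge2$, finite linear combinations of the functions $z\mapsto|w\cdot z|$ are uniformly dense in the even continuous functions on the unit sphere of $\mathbb R^m$.

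**Lemma 6** *[Existence of a network approximating the feedback.]* For every $\varrho>0$ there is a network (15) with $|\mathcal N(u)-F(u)|\le\varrho\|u\|$ for all $u\in L^2$.

**Proof.** The functional $F$ is homogeneous. It is also continuous in $|\cdot|_*$. Away from zero this follows from (6) and $|D_iu(x)|\le C_\theta|u|_*$, and at zero it follows from (14). So $F$ is uniformly continuous in $|\cdot|_*$ on the unit ball of $L^2$.

The orthogonal projection $\Pi_m$ onto step functions satisfies $|u-\Pi_mu|_*\le\|u\|/\sqrt m$. For large $m$, therefore, $|F(u)-F(\Pi_mu)|\le\varrho\|u\|/2$.

Apply Theorem 1, with accuracy $\varrho/2$, to the even function $F+\Lambda/2$ on the unit sphere of the range of $\Pi_m$. Extend by homogeneity and subtract $\Lambda\circ\Pi_m/2$. The result has the form (15), because $|z|$ and $z$ are linear combinations of $\max\{0,\pm z\}$. ∎

We now state the main result.

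**Theorem 2** *[Global exponential stabilization with dynamic order zero.]* For all $B>0$, $K\ge0$, and $\delta\in(0,1)$, there is a network (15) such that, for every $\beta\in H$ and every $u_0\in L^2$, the solution of (1) with
$$U(t)=\mathcal N(u(\cdot,t))$$
satisfies, for all $t\ge0$,
$$\max\left\{\|u(t)\|,\ |U(t)|,\ \frac{\|u(t+1)\|_\infty}{1+B}\right\}\le e^{40B+7}\,\delta^{\lfloor t/4\rfloor}\,\|u_0\|.\tag{16}$$

The choice $\delta=e^{-4\lambda}$ gives the decay rate $\lambda$. Since a network is globally Lipschitz, robustness follows as well.

**Corollary 1** *[Input-to-state stability.]* Add a disturbance $d_1(x,t)$ to the PDE in (1), and apply $U=\mathcal N(u+d_2)+d_3$ with the network of Theorem 2. There is a constant $\Gamma$, independent of $\beta\in H$, $u_0$, and the disturbances, such that
$$\|u(t)\|\le M\delta^{\lfloor t/4\rfloor}\|u_0\|+\Gamma\sup_{s\le t}\big(\|d_1(s)\|+\|d_2(s)\|+|d_3(s)|\big).$$

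## 6 Stability Analysis

We first study solutions on $[0,4]$, with continuous input, such that
$$\beta\in H,\qquad\|u_0\|\le1,\qquad U=F(u)+\tilde U,\qquad|\tilde U|\le\eta.\tag{17}$$
By (12) and (14) they are $\nu$-admissible. Let $t_0$ be the first time at which $N\le\nu$, or $t_0=4$ if there is none. For $t\in[\frac32,t_0]$, Lemma 1 shows that $\sigma_t=(\beta,y(t+\cdot))$ is a record.

The readings affect the input, which in turn affects later readings. Part A below breaks this circle by showing that the readings vary slowly whether or not they are correct.

**Lemma 7** *[The current state contains its recent motion.]* For all sufficiently small $\theta$, every solution satisfying (17) has
$$|\mathbf R(u(t))-\mathbf O^n(\sigma_t)|_\infty\le r/n,\qquad t\in[\tfrac32,t_0].$$

**Proof.** The components $\xi_i$ agree exactly, so only the $R_i$ need an estimate. Constants $C$ and $O(\cdot)$ may depend on everything fixed before $\theta$, but not on $\theta$ or on the solution. Call a function *slow* if it is bounded by $C$ and $\frac12$-Hölder with constant $C$.

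Since $\Omega_ih_i=\theta$, the operator $D_i$ has two properties:

- **(P1)** $|D_ig(x)|$ is at most the oscillation of $g$ on $[x-2h_i,x]$, divided by $a_i\theta$.
- **(P2)** For Lipschitz $g$, the number $a_i\Omega_iD_ig(x)$ is a weighted mean of $g'$ over $[x-2h_i,x]$. Here $a_i\Omega_i=\theta^{-2i-3}\ge1$.

*Part A: The input is slow apart from the ripples.* We work on $[0,t_0]$, where $N\ge\nu$. Lemma 1 gives $\int_t^{t+\Delta}|y|\le C\sqrt\Delta$. By (3), the $\ell^2$-valued functions $\varphi$ and $(\langle g_j',u\rangle)_j$ are slow. So are $N$, $\xi$, $\Lambda$, and $L_bu$, uniformly in $b\in H$, and hence $\bar L$.

Let $\Delta$ be smaller than the distance from $\operatorname{supp}\omega_i$ to 0. In (2) with $t'=t+\Delta$, the integral term has Lipschitz constant at most $C\sqrt\Delta$ in $x$. By (P2), for $s\in\operatorname{supp}\omega_i$,
$$D_iu(1+s,t+\Delta)=D_iu(1+s+\Delta,t)+O(\sqrt\Delta).$$
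Both $\chi'(z)$ and $z\chi'(z)$ are bounded. Hence $(A,N)\mapsto\chi(A/N)$ is Lipschitz on $\mathbb R\times[\nu,\infty)$. Shifting the integration variable gives
$$R_i(t+\Delta)=\int_J\omega_i(s-\Delta)\,\chi\!\left(\frac{D_iu(1+s,t)}{N(t)}\right)ds+O(\sqrt\Delta)=R_i(t)+O(\sqrt\Delta).$$
Since $R_i$ is also bounded, it is slow. The same argument applies to $R_i(-u)$, so $F_0$ is slow. By (5),
$$y(t+1)=y^\circ(t)+N(t)\sum_{j\le n}a_jp(\Omega_jf_j(t))+\tilde U(t),\qquad y^\circ:=F_0-L_\beta u\ \text{ slow}.\tag{18}$$
The last two terms are $O(\theta^2)$. By (9) and the chain rule, $\dot f_i=P_i+Q_iy$ with $P_i$ and $Q_i$ slow. Thus, for $t,t'\in[1,t_0]$,
$$|\dot N(t)|+|\dot f_i(t)|\le C,\qquad|\dot f_i(t)-\dot f_i(t')|\le C\big(\sqrt{|t-t'|}+\theta^2\big).\tag{19}$$

*Part B: $D_i$ isolates the $i$-th ripple.* Fix $t\in[\frac32,t_0]$ and $s\in J$. The value $D_iu(1+s,t)$ involves only points $x\in[\frac12,1]$. At these points, (4) expresses $u(x,t)$ as (18), evaluated at time $t+x-1\in[1,t_0]$, plus a function of $x$ with Lipschitz constant at most $(B+K)M$. We apply $D_i$ term by term.

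- By (P1), this Lipschitz function and $y^\circ$ contribute $O(\sqrt{h_i}/(a_i\theta))=O(\theta)$.
- By (P2), each ripple $j<i$ contributes $O(a_j\Omega_j/(a_i\Omega_i))=O(\theta^2)$.
- The ripples $j>i$ and $\tilde U$ have size $O(\theta^{2i+2})$. By (P1), they contribute $O(\theta)$.
- By (P2), ripple $i$ contributes a weighted mean of $N\dot f_i\,p'(\Omega_if_i)+O(1/\Omega_i)$ over $[t+s-2h_i,t+s]$. By (19), both $N\dot f_i$ and $\Omega_if_i$ vary by $O(\theta)$ on this interval.

With $v_i$ evaluated along $\sigma_t$, we obtain
$$\frac{D_iu(1+s,t)}{N(t)}=v_i(s)\,p'\big(\Omega_if_i(t+s)\big)+O(\theta).\tag{20}$$

*Part C: Averaging.* Split $J$ into intervals $I$ of length between $\theta^2$ and $2\theta^2$. By (19), the functions $v_i$, $\dot f_i(t+\cdot)$, and $\omega_i$ vary by $O(\theta)$ on each $I$. Pick $s_0\in I$ and put
$$\bar v=v_i(s_0),\qquad w=\dot f_i(t+s_0),\qquad\Theta(z)=\chi(\bar vp'(z))-\Psi(\bar v).$$
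The function $\Theta$ is 1-periodic with zero mean. Since $\chi(0)=0$, we have $|\Theta|\le C|\bar v|\le C|w|$. The primitive $\int_0^z\Theta$ obeys the same bound.

If $w=0$, then $\Theta=0$. Otherwise, with $f_i$ evaluated at $t+s$,
$$\int_I\Theta(\Omega_if_i)\,ds=\frac1w\int_I\Theta(\Omega_if_i)\dot f_i\,ds+\frac1w\int_I\Theta(\Omega_if_i)(w-\dot f_i)\,ds=O(1/\Omega_i)+O(\theta|I|).$$
This is $O(\theta|I|)$, because $1/\Omega_i\le\theta^7$. Summing over $I$ and using (20) gives
$$R_i(u(t))=\int_J\omega_i\Psi(v_i)\,ds+O(\theta).$$
By (11), $|R_i(u(t))-O_i(\sigma_t)|\le r/(2n)+C\theta$. The lemma follows for small $\theta$. ∎

We fix such a $\theta$, which completes the definition of $F$ and $\eta$.

**Lemma 8** *[Contraction in four time units.]* Every solution satisfying (17) has $\|u(4)\|\le\delta$.

**Proof.** By (4), it suffices to show that $|y(t+1)|\le\epsilon$ on $[3,4]$. If $N(t_0)\le\nu$, Lemma 2 covers $[t_0,4]$, and otherwise $t_0=4$. It remains to treat $[3,t_0]$, so assume $t_0\ge3$.

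*Part A: The outlet becomes positive.* For $t\in[\frac32,t_0]$, Lemmas 5 and 7 give $NG(\mathbf R)\ge L_\beta u-rN$. Clipping is monotone, is 1-Lipschitz, and fixes $L_\beta u$. So $S\ge L_\beta u-rN$. By (12), $|W+\tilde U|\le rN$. Then (5) and (13) give
$$y(t+1)\ge-rN+3rN-rN=rN\ge c.$$
Hence $\sigma_t\in\Sigma_+$ for $t\in[\frac{11}4,t_0]$.

*Part B: The outlet becomes small.* For $t\in[\frac{11}4,t_0]$, Lemma 3 gives $S(-u)-\Lambda(u)\le-\bar L(u)\le S(u)$. So $F_0=S+3rN$. Lemmas 5 and 7 give $G(\mathbf R)\le\ell^+(\sigma_t)+2r$. Clipping as before and using $N\le M$, we get
$$y(t+1)\le\frac\kappa\tau\int_{t-\tau}^ty(s+1)\,ds+6rM.$$
Starting from $y(s+1)\le M$, induction on $j\ge0$ gives
$$y(t+1)\le\kappa^jM+\frac{6rM}{1-\kappa}\qquad\text{for }\ \tfrac{11}4+(j-1)\tau\le t\le t_0.$$
Take $j=1/(4\tau)$. By (7), (8), and Part A, $0<y(t+1)\le\epsilon$ on $[3,t_0]$. ∎

**Proof of Theorem 2.** Take $\mathcal N$ from Lemma 6 with $\varrho=\eta/(2M)$, and let $\|u_0\|\le1$. As long as $t\le4$ and $\|u\|\le2M$, we have $|U-F(u)|\le\eta$, so Lemma 1 gives $\|u\|\le M$. By continuity, (17) holds on all of $[0,4]$. Lemma 8 then gives $\|u(4)\|\le\delta$.

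The closed loop is homogeneous and time-invariant, and $u$ is its entire state. Hence $\|u(4j)\|\le\delta^j\|u_0\|$ for every $u_0$ and every integer $j\ge0$. Lemma 1, applied on $[4j,4j+4]$, bounds $\|u(t)\|$, $|U(t)|$, and $|y(t+1)|$ there by $M\delta^j\|u_0\|$. The supremum-norm bound follows from (4). ∎

**Proof of Corollary 1.** Let $\bar d$ be the supremum in the statement. On $[4j,4j+4]\cap[0,t]$, compare the solution with the undisturbed one that starts from $u(4j)$. Since $\mathcal N$ is globally Lipschitz, they differ by at most $C\bar d$, with $C$ independent of $\beta$ and $u(4j)$. Thus $\|u(4j+4)\|\le\delta\|u(4j)\|+C\bar d$ whenever $4j+4\le t$. Iteration gives the claim with $\Gamma=C+MC/(1-\delta)$. ∎

## 7 Lower Bounds

The dynamic order in Theorem 2 cannot be lowered. We now show that, for $B\ge4$, neither can the depth. The kinks of the network at the origin are essential.

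**Theorem 3** *[Failure of controllers that are differentiable at rest.]* Consider a controller
$$\dot z=\mathcal F(z,u),\qquad U=\mathcal G(z,u),\qquad z(0)=0,$$
where $z$ lies in a Banach space $\mathcal Z$, possibly trivial. Suppose that $\mathcal F$ and $\mathcal G$ are locally Lipschitz on $\mathcal Z\times L^2$, and that they vanish and are Fréchet differentiable at $(0,0)$. Then there is no $M'$ such that $\|u(t)\|\le M'\|u_0\|$ for all $t$, all $u_0$, and all constant coefficients $\beta\equiv b\in[-4,4]$.

**Proof.** Suppose $M'$ exists. Start from $u_0\equiv\varepsilon$, divide by $\varepsilon$, and let $\varepsilon\to0$. By differentiability and Grönwall's lemma, the rescaled solutions converge on bounded time intervals to the solution under the linearized controller, with $u_0\equiv1$. That solution is therefore bounded by $M'$. Its outlet $y_b$ satisfies $\|y_b\|_{L^2(t,t+1)}\le e^4M'$, so it has a Laplace transform $Y_b$ on $\operatorname{Re}s>0$.

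The recirculation term is $by_b(t)$ times the initial profile. Duhamel's formula for the linear loop thus gives $y_b=y_0+b\,y_0*y_b$. Hence
$$(1-bY_0)(1+bY_b)=1,\qquad Y_b=\frac{Y_0}{1-bY_0}.$$
For fixed $s$, the segment $\{1-bY_0(s):|b|\le4\}$ avoids the origin. The argument changes by less than $\pi$ along it, so
$$\Big|\operatorname{Im}\int_{-4}^4Y_b(s)\,db\Big|<\pi.$$
With $\psi=\int_{-4}^4y_b\,db$, this says that
$$\Big|\int_0^\infty e^{-\gamma t}\psi(t)\sin\omega t\,dt\Big|<\pi\qquad(\gamma>0,\ \omega\in\mathbb R).$$
Average over $\omega$ with the Fejér density $\frac{1-\cos(\omega-\pi)}{\pi(\omega-\pi)^2}$. This replaces $\sin\omega t$ by $\max\{0,1-t\}\sin\pi t$. Letting $\gamma\to0$ gives
$$\int_0^1\psi(t)(1-t)\sin\pi t\,dt\le\pi.\tag{21}$$

The input does not reach the outlet before time 1. So on $(0,1)$ we have $y_b=e^{bt}$ and $\psi=2\sinh(4t)/t\ge8+\frac{64}3t^2$. The left side of (21) is therefore at least
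$$\frac8\pi+\frac{128}{3\pi^3}>3.9,$$
a contradiction. ∎

The remaining two features of Theorem 2, the exponential overshoot and the dependence on $K$, are also unavoidable.

**Proposition 1** *[Overshoot and dependence on the Lipschitz bound.]*

(a) Let $B\ge1$, $\beta\equiv B$, and $u_0\equiv1$. Every input gives $\sup_t\|u(t)\|\ge e^{B-1}/\sqrt B$.

(b) Let $B>2$. For every network (15), the ratio $\|u(t)\|/\|u_0\|$ is unbounded over $t$, $u_0$, and smooth $\beta$ with $\|\beta\|_\infty\le B$.

**Proof.** (a) We have $u(x,t)=e^{Bt}$ for $x+t<1$. Take $t=1-1/B$.

(b) Let $\beta_j=B\cos(2\pi jx)$, and let $\lambda>0$ solve $\frac B2\int_0^1e^{-\lambda z}dz=1$. By the Riemann–Lebesgue lemma and Hurwitz's theorem, for large $j$ the equation $\int_0^1e^{-sz}\beta_j(z)\,dz=1$ has a root $s_j=2\pi\mathrm ij+\lambda+o(1)$. Then
$$u_j=\operatorname{Re}\big(e^{s_jt}\phi_j\big),\qquad\phi_j(x)=\int_x^1e^{-s_j(z-x)}\beta_j(z)\,dz,$$
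solves (1) with $U=0$. Uniformly in $x$,
$$\phi_j(x)=\frac B2e^{2\pi\mathrm ijx}\int_x^1e^{-\lambda(z-x)}dz+o(1).$$
So $\|u_j(t)\|\to Ae^{\lambda t}$ with $A>0$, while $u_j(t)\to0$ weakly. It follows that $\mathcal N(u_j(t))\to0$ boundedly on each $[0,T]$. By Lipschitz dependence, the closed-loop solution from $u_j(0)$ differs from $u_j$ by $o(1)$ there. Since $T$ is arbitrary, the ratio is unbounded. ∎

## 8 Conclusion

For time-invariant recirculation with known magnitude and Lipschitz bounds, the online part of adaptive neural-operator backstepping can be removed entirely. One fixed ReLU network with one hidden layer gives global exponential stability at any prescribed rate, and input-to-state stability. The dynamic order is minimal, and so is the depth when $B\ge4$.

Our construction uses compactness and widely separated scales. It gives no useful estimate of the number of sensors, the number of neurons, or the disturbance gain, and we expect all three to be very large for this design. How small they can be for a memoryless controller remains open.
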